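\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Existence of Stable Exclusive Bilateral Exchanges\\ When Actors May Hold Both Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we characterize the capacitated networks that guarantee pair-wise stable exclusive exchanges of two goods when actors may hold both goods, so that nobody is a buyer or a seller in advance. Preferences are continuous, strictly convex and strongly monotone, and a guarantee must hold on every induced subnetwork. Without further assumptions, only bipartite networks qualify. We show that every economy has a stable outcome at all sufficiently small multiples of the capacities (how small may depend on the economy) if and only if each block of the network is bipartite, or is distance-hereditary with constant capacity. At the given capacities, every economy whose actors are ranked by single crossing has a stable outcome if and only if each block is bipartite, or is a clique or a book of triangles with constant capacity. Both conditions remain necessary when all actors have the utility $\sqrt x+\sqrt y$ and equal total holdings.
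\end{abstract}

\section{Introduction}

In this paper we ask which networks support stable exclusive exchange when the actors decide for themselves whether to buy or to sell. Mani, Ozdaglar and Pentland \cite{MOP} study actors who each pick at most one neighbor and trade two divisible goods with her, subject to the capacity of their link. They prove that a pair-wise stable outcome exists. Each of their actors owns only one of the goods. The network may therefore be taken to be bipartite, as in the markets of \cite{SS} and \cite{DG}. An actor who owns both goods may prefer to buy from one neighbor and to sell to another, and then odd cycles matter. On the other hand, exchange has structure that a general matching problem lacks: there are only two goods, and an actor cares about her trade and not about her partner. We determine how much stability this structure provides in two settings.

The first setting is that of small capacities. We fix any endowments and any continuous, strictly convex and strongly monotone preferences, and scale all capacities down by a common factor. Theorem \ref{thm:thin} shows that a stable outcome eventually exists, for every economy on every induced subnetwork, exactly when each non-bipartite block is distance-hereditary and has constant capacity. This covers, for example, all complete multipartite networks with equal capacities. The second setting keeps the capacities fixed and assumes that the actors are ranked by single crossing in their eagerness for one of the goods. Theorem \ref{thm:ranked} shows that the corresponding guarantee holds exactly when each non-bipartite block is a clique or a book and has constant capacity. The two classes differ: the complete graph on five nodes minus one link, with equal capacities, is in the first but not in the second.

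The closest earlier characterization is that of Abeledo and Isaak \cite{AI}, who show that a graph has a stable matching for all ordinal preferences if and only if it is bipartite. The sufficient condition of Huang \cite{Huang} for many-to-one markets likewise excludes a kind of odd cycle. For a given non-bipartite market with transferable utility, stability is decided by a linear program \cite{DIN,EK}. Alkan and Tuncay \cite{AT} treat general payoff frontiers and show that an equilibrium exists once half-partnerships along odd cycles are admitted; see also \cite{GL}. Our Lemma \ref{lem:deadlock} is a version of their result. These works identify odd cycles as the obstruction, but they do not say on which networks an exchange economy can produce the obstruction. Positive results for one-sided markets have used even numbers of identical agents \cite{CGS}, or single-peaked and single-crossing rankings of partners without transfers \cite{BT,BCFN}. Theorem \ref{thm:thin} needs neither replication, nor a ranking assumption, nor transferable utility. To our knowledge, the characterizations are new even in their transferable utility form, which we state as Corollary \ref{cor:tu}.

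Section 2 sets up the model and section 3 the game. Section 4 defines stability and relates its failure to odd cycles. Section 5 contains the graph-theoretic part of the argument, and section 6 states and proves the existence theorems.

\section{Model}

This section describes the network, the exchanges, and the single-crossing condition used in Theorem \ref{thm:ranked}.

\subsection{Network}

A {\bf social network} $S=(N,E,W)$ is a finite simple graph with a capacity $W_{ij}\in(0,\infty)$ on each link $ij\in E$. A {\bf subnetwork} is an induced subgraph with the inherited capacities. A {\bf block} is a maximal connected subgraph that has no cut node of its own. Blocks are induced subgraphs, every cycle lies in one block, and non-bipartite blocks are 2-connected. A subgraph has {\bf constant capacity} if all its links have the same capacity. We write $N(C)$ for the node set of a cycle $C$.

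A {\bf book} consists of two adjacent nodes and one or more further nodes, each adjacent to exactly these two. A graph is {\bf distance-hereditary} if every connected induced subgraph preserves distances. Two nodes, adjacent or not, are {\bf twins} if they have the same neighbors among the remaining nodes. We use two results of Bandelt and Mulder \cite{BM}.
\begin{enumerate}
\item[(D1)] A graph is distance-hereditary if and only if it has no induced hole (a chordless cycle of length at least five), house (a 5-cycle with one chord), gem (a 5-cycle with two chords from one node) or domino (a 6-cycle with one chord joining opposite nodes). In particular, the property passes to induced subgraphs.
\item[(D2)] A connected distance-hereditary graph with at least two nodes has a node of degree one or a pair of twins.
\end{enumerate}

\subsection{Bilateral Exchanges}

There are two goods, $X$ and $Y$. An {\bf economy} gives each actor $i$ an endowment $e_i=(a_i,b_i)\in\mathbf R^2_+$ and a continuous, strictly quasi-concave and strongly monotone utility $\pi_i$ on $\mathbf R^2_+$. The model of \cite{MOP} is the case $a_ib_i=0$ for all $i$. The {\bf payoff} of $i$ from a net trade $z\in\mathbf R^2$ is
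\[
V_i(z)=\pi_i(e_i+z)-\pi_i(e_i),
\]
with $V_i(z)=-\infty$ if $e_i+z\notin\mathbf R^2_+$. An {\bf exchange} on a link $ij$ gives $z$ to $i$ and $-z$ to $j$, where
\[
e_i+z\ge0,\qquad e_j-z\ge0,\qquad \|z\|_1=|z_1|+|z_2|\le W_{ij}.
\]
As in \cite{MOP}, the capacity bounds the total amount that changes hands. The exchanges on a link form a compact convex set containing $0$. We record three elementary facts.
\begin{enumerate}
\item[(F1)] If $V_i(z)>0$ and $V_j(-z)>0$, then $z$ has one positive and one negative coordinate, by monotonicity.
\item[(F2)] $V_i(z)$ and $V_i(-z)$ are never both positive, by quasi-concavity.
\item[(F3)] Let $u_i,u_j\ge0$. If an exchange pays $i$ more than $u_i$ and $j$ at least $u_j$, then another exchange pays $i$ more than $u_i$ and $j$ more than $u_j$. Indeed, $i$ receives a positive amount of some good and can return a little of it.
\end{enumerate}

\subsection{Ranked Economies}

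A {\bf purchase} is a net trade $z=(x,-y)$ with $x,y\ge0$. For purchases, write $(x',-y')\sqsubseteq(x,-y)$ if $x'\le x$ and $y'\le y$. Actor $j$ is {\bf at least as eager} as actor $i$ if, for all purchases $z'\sqsubseteq z$,
\begin{align}
V_i(z)>V_i(z')&\ \Longrightarrow\ V_j(z)>V_j(z'),\label{eq:buy}\\
V_j(-z)>V_j(-z')&\ \Longrightarrow\ V_i(-z)>V_i(-z').\label{eq:sell}
\end{align}
An economy is {\bf ranked} if, of any two actors, one is at least as eager as the other. This is an ordinal form of the Spence--Mirrlees single-crossing condition.

\begin{proposition}\label{prop:ranked}
Suppose all actors have the same utility $f(x)+g(y)$ with $f$ and $g$ concave, and no actor has strictly more of both goods than another. Then the economy is ranked.
\end{proposition}

\begin{proof}
Any two actors can be labeled so that $a_j\le a_i$ and $b_j\ge b_i$. Let $z'=(x',-y')\sqsubseteq z=(x,-y)$ and suppose $V_i(z)$ is finite. Then both actors can afford both purchases, and
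\[
V_i(z)-V_i(z')=[f(a_i+x)-f(a_i+x')]-[g(b_i-y')-g(b_i-y)].
\]
By concavity, replacing $i$ with $j$ does not decrease the right side. This gives (\ref{eq:buy}). Interchanging the goods gives (\ref{eq:sell}).
\end{proof}

A {\bf square-root economy} is one in which every utility is $\sqrt x+\sqrt y$ and $a_i+b_i$ is the same for all $i$. Such economies are ranked by Proposition \ref{prop:ranked}. The next proposition says that in a ranked economy a profitable middleman can be bypassed.

\begin{proposition}\label{prop:middle}
In a ranked economy, let $i,j,k$ be distinct actors and let $z,z'$ be purchases such that $V_i(-z)$, $V_j(z)$, $V_j(-z')$ and $V_k(z')$ are all positive. Then $V_k(z)>V_k(z')$ or $V_i(-z')>V_i(-z)$.
\end{proposition}

\begin{proof}
By (F2), $V_j(z')\le0<V_j(z)$ and $V_j(-z)\le0<V_j(-z')$, and also $V_i(z)\le0$. Applying (\ref{eq:buy}) with the smaller purchase equal to $0$ shows that $j$ is not at least as eager as $k$, and that $i$ is not at least as eager as $j$. Hence $k$ is at least as eager as $j$, and $j$ is at least as eager as $i$.

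If $z'\sqsubseteq z$, then (\ref{eq:buy}) gives $V_k(z)>V_k(z')$. If $z\sqsubseteq z'$, then (\ref{eq:sell}) gives $V_i(-z')>V_i(-z)$. Otherwise one of the vectors $z,z'$ exceeds the other in both coordinates. It is $z$, because $V_j(z)>V_j(z')$. So $V_k(z)>V_k(z')$.
\end{proof}

\section{Network Exchange Game}

The game is that of \cite{MOP}. Each actor may name one neighbor and an exchange with her, and an exchange takes place when two proposals agree. An {\bf outcome} is therefore a matching of the network together with an exchange on each matched link. Unmatched actors get payoff zero.

We work with outcomes. A stable outcome, as defined below, comes from a pair-wise stable strategy profile in the sense of \cite{MOP}: matched actors propose their exchange and all others propose the zero exchange. Conversely, every pair-wise stable profile has a stable outcome.

\section{Solution Concept}

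\begin{definition}
A link $ij$ {\bf blocks} a payoff vector $u$ if some exchange on it pays $i$ at least $u_i$ and $j$ at least $u_j$, with one inequality strict. An outcome is {\bf pair-wise stable}, or simply stable, if its payoffs are nonnegative and no link blocks them.
\end{definition}

A {\bf deadlock} is an odd cycle $C$ with numbers $u_i>0$, $i\in N(C)$, such that each link $ij$ of $C$ has an exchange paying exactly $(u_i,u_j)$, and no link or chord of $C$ blocks $u$. The following lemma is essentially due to Alkan and Tuncay \cite{AT}. We include a short proof for our setting.

\begin{lemma}\label{lem:deadlock}
An economy without a deadlock has a stable outcome.
\end{lemma}

\begin{proof}
For a link $ij$ let $d_{ij}(u)=\max_z\min\{V_i(z)-u_i,\,V_j(-z)-u_j\}$, where $z$ ranges over its exchanges. This is continuous in $u$ and symmetric in $i,j$. Let $M>0$ exceed every attainable payoff. For an integer $m\ge1$, put $x^m_{ij}(u)=m\max\{0,d_{ij}(u)\}$ on links and $x^m_{ij}=0$ elsewhere. By Brouwer's theorem, the map that sends $u$ to the projection of $(u_i+\sum_jx^m_{ij}(u)-1)_{i\in N}$ onto $[0,M]^N$ has a fixed point $u^m$. We have $u_i^m<M$, since $u_i^m=M$ would make the sum zero. Hence $\sum_jx^m_{ij}(u^m)\le1$, with equality if $u^m_i>0$. In particular $d_{ij}(u^m)\le1/m$.

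Let $(u,x)$ be a limit point of $(u^m,x^m(u^m))$. Then $d_{ij}(u)\le0$ on all links, so by (F3) no link blocks $u$. If $x_{ij}>0$ then $d_{ij}(u)=0$, so some exchange pays exactly $(u_i,u_j)$. The row sums of $x$ are at most one, and equal one where $u_i>0$. Fill the diagonal of $x$ to make it doubly stochastic. By Birkhoff's theorem, there is a permutation $\tau$ with $x_{i\tau(i)}>0$ for all $i$.

The fixed points of $\tau$ have $u_i=0$. Every other odd cycle of $\tau$ also contains an actor with $u_i=0$, since it is not a deadlock. Leave one such actor unmatched in each odd cycle, and pair all remaining actors consecutively along the cycles of $\tau$. This yields an outcome with payoffs $u$, which is stable.
\end{proof}

For the opposite direction we compare an economy with a transferable utility game. Given weights $w_{ij}$ on the links, a {\bf certificate} for $w$ is an odd cycle $C$ with numbers $h_i>0$, $i\in N(C)$, such that
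\[
w_{ij}=h_i+h_j\ \text{ on the links of }C,\qquad w_{ij}\le h_i+h_j\ \text{ on the chords of }C.
\]

\begin{lemma}\label{lem:cert}
Let $(C,h)$ be a certificate for $w$, let $n=|N(C)|$, and let $0\le2n\eta<\min_ih_i$. Consider an economy on the subnetwork induced by $N(C)$. Suppose that, after each utility is multiplied by some positive constant,
\begin{enumerate}
\item every exchange on a link $ij$ of this subnetwork has total payoff at most $w_{ij}+\eta$;
\item for every link $ij$ of $C$ and every $s\in[0,w_{ij}]$, some exchange pays $i$ at least $s-\eta$ and $j$ at least $w_{ij}-s-\eta$.
\end{enumerate}
Then the economy has no stable outcome.
\end{lemma}

\begin{proof}
Let $v\ge0$ be the payoffs of a stable outcome. On each link of $C$ we have $v_i+v_j\ge h_i+h_j-2\eta$. Otherwise there is an $s$ with $v_i+\eta<s<w_{ij}-v_j-\eta$, and the link blocks. Summing around $C$ gives $\sum v_i\ge\sum h_i-n\eta$. Since $n$ is odd, some actor is unmatched. Summing over the matched pairs therefore gives $\sum v_i\le\sum h_i-\min h_i+n\eta/2$. The two bounds contradict the choice of $\eta$.
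\end{proof}

\section{Odd Cycles and the Structure of the Network}

This section is about graphs only. Lemma \ref{lem:signs} will exclude deadlocks, with $\ell_v$ and $r_v$ playing the roles of a bid and an ask. Lemmas \ref{lem:nonDH}--\ref{lem:clique} construct certificates.

\begin{lemma}\label{lem:signs}
Let each node $v$ of a distance-hereditary graph carry numbers $\ell_v<r_v$, such that $\ell_v\le r_{v'}$ for every ordered pair of adjacent nodes $v,v'$. Then the links $vv'$ with $\ell_v=r_{v'}$ or $\ell_{v'}=r_v$ form a bipartite graph.
\end{lemma}

\begin{proof}
We prove a stronger statement, in which $\ell_v<r_v$ is not assumed. There are signs $\lambda_v,\rho_v\in\{\pm1\}$, attached to the numbers $\ell_v$ and $r_v$, such that
\begin{enumerate}
\item[(A)] $\lambda_v=\rho_v$ if $\ell_v\ne r_v$, and $\lambda_v=-\rho_v$ if $\ell_v=r_v$;
\item[(B)] $\lambda_v=-\rho_{v'}$ whenever $v,v'$ are adjacent and $\ell_v=r_{v'}$.
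\end{enumerate}
When $\ell_v<r_v$ for all $v$, the signs $\lambda_v$ give the required bipartition. We use induction on the number of nodes. We may assume that the graph is connected and has at least two nodes, so (D2) applies.

Suppose $v'$ has the single neighbor $v$. Take signs for the graph without $v'$. If (B) prescribes at most one sign of $v'$, then (A) can also be met. If it prescribes both, then $\ell_{v'}=r_v$ and $r_{v'}=\ell_v$, and (A) for $v'$ follows from (A) for $v$.

Suppose $v,v'$ are twins. Delete $v'$ and give $v$ the numbers $\ell=\max\{\ell_v,\ell_{v'}\}$ and $r=\min\{r_v,r_{v'}\}$. The inequalities on links still hold, so induction gives signs for the smaller graph. Let $\lambda,\rho$ be the signs of $\ell,r$. Among the four original numbers, call $\ell_v$ or $\ell_{v'}$ \emph{extreme} if it equals $\ell$, and call $r_v$ or $r_{v'}$ extreme if it equals $r$. Give extreme numbers of the first kind the sign $\lambda$, and those of the second kind the sign $\rho$.

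A non-extreme number satisfies its inequalities with all outside neighbors strictly. So (B) holds on all links leaving $\{v,v'\}$. Every instance of (A) or (B) relating two extreme numbers follows from (A) for $(\ell,r)$. If no instance of (B) involves a non-extreme number, we choose the remaining signs to satisfy (A) and are done.

Otherwise $v,v'$ are adjacent and, after renaming, $\ell_{v'}=r_v$ with one of these two numbers non-extreme. If $\ell_{v'}$ is non-extreme, then
\[
r_v=\ell_{v'}<\ell_v\le r_{v'}.
\]
If $r_v$ is non-extreme, then $\ell_v\le r_{v'}<r_v=\ell_{v'}$. In either case one twin has two distinct extreme numbers, which have received the same sign, and the other twin has two distinct non-extreme numbers. Giving both of the latter the opposite sign satisfies (A) and (B).
\end{proof}

The next proof uses distance layers from a root, a standard device for distance-hereditary graphs \cite{BM}.

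\begin{lemma}\label{lem:nonDH}
If a block $H$ is neither bipartite nor distance-hereditary, then there are numbers $\theta_i$ for which the weights $|\theta_i-\theta_j|$ have a certificate in $H$.
\end{lemma}

\begin{proof}
Call an odd cycle \emph{bad} if its nodes can be given compact intervals of positive length so that the intervals of consecutive nodes share exactly one point, and the intervals at the ends of each chord intersect. The midpoints $\theta_i$ and half-lengths $h_i$ then form a certificate. Suppose that $H$ has no bad cycle.

\medskip\noindent\emph{Step 1: an odd cycle of length at least five is bad if all its chords meet one node.} The other nodes form an induced path. Give them the intervals $[0,1],[1,2],\dots,[m,m+1]$ in order, and give the exceptional node $[1,m]$. This proves the claim.

So $H$ has no induced odd hole, house or gem. By (D1) it has an induced subgraph $D$ that is an even hole or a domino. The graph $D$ is bipartite and 2-connected, and it has no twins. Let $B\ne H$ be a maximal 2-connected bipartite induced subgraph of $H$ containing $D$. We call the two sides of $B$ \emph{colors}.

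\medskip\noindent\emph{Step 2: some node $o\notin B$ has neighbors of both colors.} By maximality of $B$, it suffices to find a node outside $B$ with two neighbors in $B$. Suppose there is none. Since $H$ is 2-connected, there is a path $p,x_1,\dots,x_m,q$ with distinct ends in $B$ and $m\ge1$ inner nodes, all outside $B$. Take a shortest one. Then $m\ge2$, the path $x_1,\dots,x_m$ is induced, and its only links to $B$ are $x_1p$ and $x_mq$. Adding it to $B$ preserves 2-connectivity, so it must destroy bipartiteness. Together with a shortest path from $p$ to $q$ in $B$, it therefore forms an odd hole. This contradicts Step 1.

Let $F$ be the 2-connected graph induced by $B$ and $o$. Let the \emph{layer} $L_k$ consist of the nodes at distance $k$ from $o$ in $F$. The \emph{parents} of a node in $L_k$ are its neighbors in $L_{k-1}$. We claim:
\begin{enumerate}
\item[(i)] two nodes of $L_1$ are adjacent if and only if their colors differ;
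\item[(ii)] there is no link inside $L_k$ for $k\ge2$.
\end{enumerate}
If two nodes of $L_1$ with different colors were not adjacent, a shortest path between them in $B$, closed through $o$, would be bad by Step 1. This gives (i). For (ii), take a link $x_ky_k$ inside $L_k$ with $k\ge2$ least, and take shortest paths $o,x_1,\dots,x_k$ and $o,y_1,\dots,y_k$. The nodes $x_i,y_i$ have different colors, while $x_i$ and $y_{i\pm1}$ have the same color. So the two paths and the link form a cycle of length $2k+1$ whose only chord is $x_1y_1$. This contradicts Step 1.

\medskip\noindent\emph{Step 3: $B$ contains a detour.} A \emph{detour of level} $j\ge1$ is a path with distinct ends $p,q\in L_j$ of one of the following types.
\begin{enumerate}
\item[(I)] $p,x,z_1,\dots,z_m,y,q$ with $m\ge1$. Here $x,y\in L_{j+1}$, the $z_i$ lie in layers beyond $L_{j+1}$, the subpath from $x$ to $y$ is induced, and $p$ is not adjacent to $y$.
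\item[(II)] $p,x,z,y,q$. Here $x,y\in L_{j+1}$ and $z\in L_j$, and neither $py$ nor $qx$ is a link.
\end{enumerate}
By (ii), each link of a detour joins two consecutive layers. So a detour has even length, and $p,q$ have the same color.

Let $L_k$ be the last layer that meets $D$. Since $D$ has no twins, (i) gives $k\ge2$. Choose $v\in D\cap L_k$ with the fewest neighbors in $D$, and let $s,t$ be two of them. They lie in $L_{k-1}$ and have the same color. They are not twins in $D$, so after renaming some $v'\in D$ is adjacent to $s$ but not to $t$. By (i) and (ii), $v'\notin L_{k-1}$.

If $v'\in L_{k-2}$, then $k\ge3$ because $v'\ne o$. For any parent $q$ of $t$, the path $v',s,v,t,q$ is a detour of type I. If $v'\in L_k$, then by the choice of $v$ the node $v'$ has a neighbor $q$ in $D$ that is not adjacent to $v$. The path $t,v,s,v',q$ is a detour of type II.

\medskip\noindent\emph{Step 4: if $j$ is the least level of a detour, every node of $L_i$ with $2\le i\le j$ has at least two parents.} Suppose $v\in L_i$ has the single parent $c$. Take a path in $F$ from $v$ to $o$ that avoids $c$, and stop it just before it first enters $L_{i-1}$. It ends at a node of $L_i$ that has a parent other than $c$. So among its nodes in $L_i$ there are two successive ones, $y$ and $x$, such that $c$ is the only parent of $y$, while $x$ has a parent $p\ne c$. By (ii), $x$ and $y$ are not adjacent. Join them by a shortest path with inner nodes in layers beyond $L_i$. Then $p,x,\dots,y,c$ is a detour of type I and level $i-1<j$, a contradiction.

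\medskip\noindent\emph{Step 5: a bad cycle.} Take a detour of least level $j$, with ends $p,q$. By Step 4, there are disjoint paths $p=p_j,\dots,p_1$ and $q=q_j,\dots,q_1$ with $p_i,q_i\in L_i$. The nodes $p_1,q_1$ have the same color. Choose $o'\in L_1$ of the other color. By (i),
\[
Q=p_j,\dots,p_1,o',o,q_1,\dots,q_j
\]
is a path of odd length $2j+1$. It meets the detour only at $p$ and $q$. (If $j=1$ and the type is II, then $o'\ne z$ by color.) So $Q$ and the detour form an odd cycle.

Give the nodes of $Q$ the intervals $[-1,0]$ and $[0,1]$ alternately, so that $p$ has $[-1,0]$ and $q$ has $[0,1]$. For type I, give $y,z_m,\dots,z_1$ the intervals $[1,2],[2,3],\dots,[m+1,m+2]$, and give $x$ the interval $[0,m+1]$. For type II, give $x,z,y$ the intervals $[-2,-1]$, $[-1,1]$, $[1,2]$. Consecutive intervals share exactly one point.

The nodes whose intervals miss $0$ are $y$ and the $z_i$ in type I, and $x,y$ in type II. No chord meets any of them. This follows from the definition of a detour, from (ii), and from the fact that the inner nodes of $Q$ lie in layers before $L_j$. The one exception to the last fact is $o'$ when $j=1$, and then $o'$ has the same color as $x$ and $y$. Hence the intervals at both ends of every chord contain $0$. The cycle is bad, a contradiction.
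\end{proof}

\begin{lemma}\label{lem:capacity}
If a non-bipartite block does not have constant capacity, then there are numbers $\theta_i$ for which the weights $W_{ij}|\theta_i-\theta_j|$ have a certificate.
\end{lemma}

\begin{proof}
The block contains an odd cycle of non-constant capacity. To see this, take any odd cycle $C_0$ in it. If $C_0$ has constant capacity, take a link of a different capacity. By 2-connectivity, this link lies on a path that meets $C_0$ exactly at its two ends. One of the two arcs of $C_0$ closes the path to an odd cycle.

Let $C$ be a shortest odd cycle of non-constant capacity, and fix a direction around it. Each chord divides $C$ into an odd arc and an \emph{even arc}. The chord and its even arc form a shorter odd cycle, so they have constant capacity.

Call a set $K\subseteq N(C)$ \emph{admissible} if it contains the set $K_0$ of nodes at which the capacity along $C$ changes, and contains no inner node of the even arc of any chord. The set $K_0$ is admissible, and $|K_0|\ge2$. An admissible set cuts $C$ into paths, which we call segments. Each segment $R$ has a constant capacity $W_R$. Each chord has both ends in some segment $R$ and has capacity $W_R$. For every segment choose signs $\sigma_R(v)\in\{\pm1\}$ that alternate along it. If $v\in K$ ends $R$ and starts $R'$, put
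\[
c_v=\frac{\sigma_R(v)}{W_R}-\frac{\sigma_{R'}(v)}{W_{R'}}.
\]

It suffices to choose $K$ and the signs so that some $c_v$ is positive and another is negative. For then there are $h_v>0$ on $N(C)$ with $\sum_{v\in K}c_vh_v=0$. Hence there are numbers $p_R$ with $p_{R'}-p_R=c_vh_v$ at every $v\in K$. The formula
\[
\theta_v=p_R+\sigma_R(v)h_v/W_R\qquad(v\in R)
\]
is consistent at the nodes of $K$. For $v,v'\in R$ it gives $W_R|\theta_v-\theta_{v'}|\le h_v+h_{v'}$, with equality for consecutive nodes. This is a certificate.

Start with $K=K_0$. Let $R$ be a segment of least capacity, running from $s$ to $t$. The adjacent segments have strictly larger capacity. So $c_s$ has the sign of $-\sigma_R(s)$, and $c_t$ has the sign of $\sigma_R(t)$. If $R$ has even length, these signs are opposite. If $K_0$ has a third node $v$, then $c_v\ne0$ does not depend on $\sigma_R$, and we choose $\sigma_R$ to give $c_s$ the opposite sign. In the remaining situation, $C$ consists of $R$, of odd length, and one other segment $R'$, of even length.

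Case 1: $st$ is a chord. Then its capacity is $W_{R'}$, and $R$ has length at least three. No chord has its even arc in $R$. Otherwise we could shorten $R$ by that chord and close it with $st$, obtaining a shorter odd cycle of non-constant capacity. So we may add an inner node of $R$ to $K$. The two parts of $R$ can now be signed independently, so that $c_s>0>c_t$.

Case 2: $st$ is not a chord. List $R'$ as $s=z_0,z_1,\dots,z_{2m}=t$. Suppose that both $z_1$ and $z_{2m-1}$ are inner nodes of even arcs. Then there are chords $z_0z_i$ and $z_jz_{2m}$ of capacity $W_{R'}$, with $i,j$ even and $2\le i,j\le2m-2$. The path $z_0,z_i,\dots,z_j,z_{2m}$ has even length $|i-j|+2<2m$. With $R$ it forms a shorter odd cycle of non-constant capacity, which is impossible. So we may add some $v\in\{z_1,z_{2m-1}\}$ to $K$. Sign the two parts of $R'$ so that $c_v\ne0$, and choose $\sigma_R$ to give $c_s$ the opposite sign.
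\end{proof}

The first half of the next proof is a variant of the known description of graphs with no odd cycle longer than three \cite{Trotter,Maffray}.

\begin{lemma}\label{lem:clique}
Let $\alpha>1$. If a block is not bipartite, a clique or a book, then there are numbers $\theta_i$ for which the weights $|\theta_i-\theta_j|^\alpha$ have a certificate.
\end{lemma}

\begin{proof}
We first show that some odd cycle of the block has consecutive nodes $i,j,k$ with $i$ and $k$ non-adjacent. Suppose not. Then every odd cycle spans a clique. This is immediate for lengths three and five. In a longer odd cycle with two marked nodes, we can bypass two non-consecutive unmarked nodes by chords and use induction.

Let $K$ be a largest clique of the block, so that $|K|\ge3$. There is a node $v\notin K$, and every such node lies on a path that meets $K$ exactly at its distinct ends $p,q$. Suppose $|K|\ge4$. For every other $r\in K$, one of the paths $p,r,q$ and $p,r,r',q$ in $K$ closes this path to an odd cycle. Then $v$ is adjacent to all of $K$, a contradiction.

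So $|K|=3$ and every odd cycle is a triangle. The path through $v$ closes to an odd cycle in $K$, so it has length two. Thus each node outside $K$ has exactly two neighbors in $K$. Two outside nodes with different pairs of neighbors would give a 5-cycle. Two adjacent outside nodes with the same pair would give a clique of size four. Hence the block is a book, again a contradiction.

Now take an odd cycle with consecutive nodes $i,j,k$ as above. Its length is at least five. The function $(T+1)^\alpha-(2T)^\alpha/2$ exceeds $1$ at $T=1$ and tends to $-\infty$, so it equals $1/2$ for some $T>1$. Put $(\theta_i,\theta_j,\theta_k)=(-1,0,1)$, and continue around the cycle with $-T,T,\dots,-T,T$. Put $h=1/2$ at $i,j,k$ and $h=(2T)^\alpha/2$ elsewhere. The required equalities hold on the cycle. The required inequalities hold for all pairs except $\{i,k\}$, which is not a link.
\end{proof}

\section{Existence of Pair-wise Stable Exchanges}

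We can now state the two characterizations. We write $\varepsilon W$ for the capacities $\varepsilon W_{ij}$.

\begin{theorem}\label{thm:thin}
For a social network $S=(N,E,W)$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every economy on every subnetwork, there is an $\varepsilon_0>0$ such that a stable outcome exists at capacities $\varepsilon W$ for all $0<\varepsilon\le\varepsilon_0$.
\item[(b)] The same holds for every square-root economy on every subnetwork.
\item[(c)] Every non-bipartite block is distance-hereditary and has constant capacity.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

\medskip\noindent\emph{(c) implies (a).} Fix an economy on a subnetwork. Call a link $ij$ \emph{productive} if there is a net trade $z^{ij}$, not necessarily within capacity, with $V_i(z^{ij})>0$ and $V_j(-z^{ij})>0$. Fix one such trade for each productive link, and let $\delta>0$ be smaller than all the resulting payoffs. By continuity, there is an $\varepsilon_0$ such that for $\varepsilon\le\varepsilon_0$ no exchange pays anybody as much as $\delta$.

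Suppose that $(C,u)$ is a deadlock for such an $\varepsilon$. The cycle lies in a non-bipartite block of $S$. So $N(C)$ induces a distance-hereditary graph whose links have a common capacity $\kappa$ after scaling.

Let $ij$ be a link of $C$ and let $z$ be an exchange that pays $(u_i,u_j)$. The link is productive. By strict quasi-concavity, moving from $z$ a little toward $z^{ij}$ raises both payoffs. Since the link does not block, we must have $\|z\|_1=\kappa$. By (F1), one of the two actors therefore receives
\[
\zeta(p)=\kappa(1-p,-p)
\]
for some $p\in(0,1)$. Both coordinates of $\zeta(p)$ decrease strictly in $p$. For $i\in N(C)$ define
\[
\ell_i=\max\{p\in[0,1]:V_i(\zeta(p))\ge u_i\},\qquad
r_i=\min\{p\in[0,1]:V_i(-\zeta(p))\ge u_i\},
\]
with $\ell_i=-1$ or $r_i=2$ if the respective set is empty. The first set is a closed initial segment of $[0,1]$, and the second is a closed final segment. They are disjoint by (F2), so $\ell_i<r_i$.

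If $i,j\in N(C)$ are adjacent, then $\ell_i\le r_j$. Otherwise giving $\zeta(p)$ to $i$, with $r_j<p<\ell_i$, would block $u$. On a link $ij$ of $C$ where $i$ receives $\zeta(p)$, we have $r_j\le p\le\ell_i$, and so $\ell_i=r_j$. By Lemma \ref{lem:signs}, the odd cycle $C$ is bipartite, which is absurd. Hence there is no deadlock, and Lemma \ref{lem:deadlock} gives a stable outcome.

\medskip\noindent\emph{(b) implies (c).} Suppose (c) fails. Then the weights $w_{ij}=W_{ij}|\theta_i-\theta_j|$ have a certificate $(C,h)$ for some $\theta$. This follows from Lemma \ref{lem:capacity} if some non-bipartite block has non-constant capacity, and from Lemma \ref{lem:nonDH} otherwise. After an affine change of $\theta$ and a rescaling of $h$, we may assume $0<\theta_i<1$.

Take the square-root economy on $N(C)$ with $a_i+b_i=2$ and $\sqrt{b_i}/(\sqrt{a_i}+\sqrt{b_i})=\theta_i$. The endowments are interior, and the gradient of the utility at $e_i$ is $\gamma_i(\theta_i,1-\theta_i)$ for some $\gamma_i>0$. As $\varepsilon\to0$,
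\[
\frac{V_i(\varepsilon z)}{\varepsilon\gamma_i}=\theta_iz_1+(1-\theta_i)z_2+o(1)
\]
uniformly for bounded $z$. So the rescaled total payoff of an exchange $\varepsilon z$ on $ij$ is
\[
(\theta_i-\theta_j)(z_1-z_2)+o(1)\le w_{ij}+o(1).
\]
If $\theta_i>\theta_j$ and $p\in[\theta_j,\theta_i]$, then $z=W_{ij}(1-p,-p)$ gives the rescaled payoffs $W_{ij}(\theta_i-p)+o(1)$ and $W_{ij}(p-\theta_j)+o(1)$. The main terms run through all nonnegative divisions of $w_{ij}$. By Lemma \ref{lem:cert}, there is no stable outcome for any sufficiently small $\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:ranked}
For a social network $S=(N,E,W)$, with its capacities held fixed, the following are equivalent.
\begin{enumerate}
\item[(a)] Every ranked economy on every subnetwork has a stable outcome.
\item[(b)] Every square-root economy on every subnetwork has a stable outcome.
\item[(c)] Every non-bipartite block is a clique or a book, and has constant capacity.
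\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:ranked} shows that (a) implies (b).

\medskip\noindent\emph{(c) implies (a).} Suppose that $(C,u)$ is a deadlock of a ranked economy. The only odd cycles of a book are triangles, so $N(C)$ is a clique of constant capacity. On each link of $C$ fix an exchange paying the two values of $u$. Using (F1), direct the link from the actor who gives $X$ to the actor who receives it.

Directions cannot alternate around an odd cycle. So there are consecutive actors $i,j,k$ such that $j$ makes a purchase $z$ from $i$, and $k$ makes a purchase $z'$ from $j$. By Proposition \ref{prop:middle}, one of two things happens. Either $V_k(z)>u_k$ while $V_i(-z)=u_i$, or $V_i(-z')>u_i$ while $V_k(z')=u_k$. Both trades are within the capacity of the link $ik$, so this link blocks $u$. Hence there is no deadlock, and Lemma \ref{lem:deadlock} applies.

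\medskip\noindent\emph{(b) implies (c).} A square-root economy with endowments $e_i$ and capacities $\varepsilon W$ is equivalent, by a change of units, to the one with endowments $e_i/\varepsilon$ and capacities $W$. So (b) implies condition (b) of Theorem \ref{thm:thin}, and every non-bipartite block has constant capacity.

Suppose that some non-bipartite block is neither a clique nor a book. Lemma \ref{lem:clique} gives a certificate $(C,h)$ for weights $w_{ij}=(\theta_i-\theta_j)^2$. For small $t>0$, take the square-root economy on $N(C)$ with $e_i=(1-t\theta_i,1+t\theta_i)$, and multiply all utilities by $8/t^2$. Put
\[
\phi(s)=\sqrt{1-s}+\sqrt{1+s}=2-s^2/4+O(s^4).
\]
By concavity, the total payoff of $i$ and $j$ is largest when they share their endowments equally. It then equals
\[
\frac8{t^2}\Big[2\phi\Big(t\,\frac{\theta_i+\theta_j}2\Big)-\phi(t\theta_i)-\phi(t\theta_j)\Big]=w_{ij}+O(t^2).
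\]
At the equal split, each of the two rescaled payoffs stays bounded as $t\to0$. A further transfer of $\beta t^2/4$ units of $Y$ changes them by $\beta+o(1)$ and $-\beta+o(1)$, uniformly for bounded $\beta$. Thus every nonnegative division of $w_{ij}$ is attained up to $o(1)$. The trades used have size $O(t)$, so they are within capacity for small $t$. Lemma \ref{lem:cert} now contradicts (b).
\end{proof}

An actor with endowment $(0,0)$ can neither block nor take part in a nonzero exchange acceptable to her partner. Giving this endowment to the actors outside a subnetwork shows that condition (a) of Theorem \ref{thm:thin} is unchanged if it is required only of economies on $S$ itself. We use the same device to show that, with neither small capacities nor a ranking, nothing beyond bipartite networks is possible.

\begin{corollary}
Every economy on $S$ has a stable outcome at the given capacities if and only if $S$ is bipartite.
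\end{corollary}

\begin{proof}
Sufficiency is Lemma \ref{lem:deadlock}. For necessity, it is enough to find an economy without a stable outcome on some subnetwork. By Theorem \ref{thm:ranked}, we may assume that $S$ contains a triangle. Give its actors the utility $\pi=(\sqrt x+\sqrt y)^2$ and the endowments $(t,0)$, $(0,t)$, $(t,4t)$, with $t$ so small that no capacity binds.

The function $\pi$ is concave and homogeneous of degree one. So the largest total payoff on a link is $w_{ij}=\pi(e_i+e_j)-\pi(e_i)-\pi(e_j)$, and proportional splits of $e_i+e_j$ attain every nonnegative division of it. The three weights are $2t$, $(4\sqrt2-4)t$ and $(2\sqrt5-4)t$. Each is less than the sum of the other two, so $w_{ij}=h_i+h_j$ for some positive $h$. Apply Lemma \ref{lem:cert} with $\eta=0$.
\end{proof}

The lemmas also give a trichotomy for transferable utility. In the {\bf matching game} with weights $w$, two matched neighbors divide $w_{ij}$ as they wish. Its stable payoff vectors form its core.

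\begin{corollary}\label{cor:tu}
Let $G$ be a graph and let $\alpha>0$. The matching game with weights $|\theta_i-\theta_j|^\alpha$ has a nonempty core, for all real numbers $\theta_i$ and on all induced subgraphs of $G$, if and only if
\begin{itemize}
\item $G$ is bipartite, when $\alpha<1$;
\item every block of $G$ is bipartite or distance-hereditary, when $\alpha=1$;
\item every block of $G$ is bipartite, a clique or a book, when $\alpha>1$.
\end{itemize}
\end{corollary}

\begin{proof}
The proofs of Lemmas \ref{lem:deadlock} and \ref{lem:cert} apply to matching games, with $d_{ij}(u)=w_{ij}-u_i-u_j$ and $\eta=0$. They show that some induced subgraph has an empty core if and only if $w$ has a certificate.

Let $\alpha<1$. On any odd cycle, give one node $\theta=1$ and $h=1-2^{\alpha-1}$. Give the others $\theta=0$ and $\theta=2$ alternately, and $h=2^{\alpha-1}$. This is a certificate.

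Let $\alpha=1$. Necessity is Lemma \ref{lem:nonDH}. Sufficiency is Lemma \ref{lem:signs}, with $\ell_i=\theta_i-h_i$ and $r_i=\theta_i+h_i$.

Let $\alpha>1$. Necessity is Lemma \ref{lem:clique}. For sufficiency, note that consecutive nodes of a certificate have different values of $\theta$. As the cycle is odd, it has consecutive nodes with $\theta_i<\theta_j<\theta_k$. Then $|\theta_i-\theta_k|^\alpha\ge w_{ij}+w_{jk}>h_i+h_k$, so $i$ and $k$ are not adjacent. This cannot happen in a clique or a book.
\end{proof}

\section{Conclusion}

When actors with continuous, strictly convex and strongly monotone preferences may hold both goods, three strictly nested classes of networks guarantee stable exclusive exchange on all their subnetworks. For arbitrary economies, every block must be bipartite. For ranked economies, a block may also be a clique or a book of constant capacity. When capacities are small enough relative to the economy, a block may be any distance-hereditary graph of constant capacity. Our arguments for the last two classes rely on there being exactly two goods.

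\end{document}
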